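\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{parskip}

\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of Concentration for the\\ Gaussian Mean Field Lattice Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Scoppola and Troiani on
the fluctuations of the ground state energy of the Gaussian mean field lattice
gas. The minimum energy per particle differs from its mean by more than $z>0$
with probability at most $e^{-Nz^2/2}$. Since the occupation variables take the
values $0$ and $1$, both the ground state energy and its distance from the energy
of the fully occupied configuration are increasing in the couplings. The theorem
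follows from this observation by a single translation of the disorder.
\end{abstract}

\section{Introduction}
\label{intro}

This paper concerns the minimum of the random Hamiltonian
\begin{equation}\label{ham}
H(\eta)=\frac{1}{\sqrt N}\sum_{i,j=1}^N J_{ij}\eta_i\eta_j,
\qquad \eta\in\{0,1\}^N,
\end{equation}
whose $N^2$ couplings $J_{ij}$ are independent standard Gaussian variables. In
statistical mechanics \eqref{ham} is the lattice gas analogue of the
Sherrington--Kirkpatrick (SK) model. In optimization it is a random instance of
Unconstrained Binary Quadratic Programming.

Let $\Delta$ be the difference between $\min_\eta H(\eta)$ and its expectation.
The main theorem of Scoppola and Troiani \cite[Theorem 2.1]{ST} states that there
is a constant $C>0$ such that
\begin{equation}\label{goal}
P(|\Delta|>Nz)\le e^{-CNz^2}\qquad\text{for all }z>0.
\end{equation}
They cut each coupling into many small Gaussian pieces, decompose $\Delta$ into
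martingale differences, and expand the exponential moment of each difference.
Other distributions of the couplings are studied in \cite{IST}.

Several general methods also apply. The minimum is a $\sqrt N$-Lipschitz function
of $J$, so the Gaussian concentration inequality gives the bound $2e^{-Nz^2/2}$.
Short proofs of that inequality use the logarithmic Sobolev inequality (see
\cite{Led}), the Pr\'ekopa--Leindler inequality \cite{Mau}, or a covariance
identity obtained by Gaussian interpolation \cite{BGH}. The rotation argument of
Maurey and Pisier \cite{Pis} and the symmetrized martingale argument of
Kontorovich \cite{Kon} are more elementary and give smaller constants in the
exponent.

In their usual form all these arguments, including that of \cite{ST}, estimate
$E(e^{t\Delta})$ and then add the bounds for the two tails. This leaves a
factor~$2$, which is absent from \eqref{goal} and cannot be absorbed into $C$
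when $Nz^2$ is small. Aubrun, Jenkinson and Szarek \cite[Corollary 4]{AJS}
removed this factor for all Lipschitz functions of a standard Gaussian vector, by
means of isoperimetry on the sphere and an analysis of the extremal functions.
Their result implies \eqref{goal} with $C=1/2$. Our contribution is therefore the
proof, and not the inequality.

In Section~\ref{conc} we prove \eqref{goal} with $C=1/2$ by showing that
\begin{equation}\label{tails}
P(\Delta>Nz)\le e^{-Nz^2/2}P(\Delta>0),\qquad
P(\Delta<-Nz)\le e^{-Nz^2/2}P(\Delta<0).
\end{equation}
No factor $2$ arises, because the two probabilities on the right add up to at
most one. The whole estimate is the chain of inequalities \eqref{chain}. It uses
no martingale, interpolation or differentiation, and the one auxiliary fact it
needs, that increasing functions of independent variables are positively
correlated, is proved in a few lines. For comparison, the closest relative of
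\eqref{tails} known to us is the tail estimate of Bobkov, G\"otze and Houdr\'e
\cite{BGH}. Their method can also be made to give \eqref{tails}, but it passes
through the covariance identity, a regularization and a differential inequality
for the tail.

Our tools are classical. The correlation inequality is that of Harris \cite{Har}
(see also \cite{EPW}), and the translation formula is the finite dimensional
Cameron--Martin formula. The idea of comparing a function with a linear one
through correlation inequalities goes back at least to Newman \cite{New}. The
energy of the fully occupied configuration, which is our linear function, is used
in \cite[Section 3]{ST} for another purpose: a lower bound on the ground state
energy, which we do not revisit. We have not found in the literature the
combination of these tools given below. It relies on $0\le\eta_i\eta_j\le1$, and
so it does not cover general Lipschitz functions, nor, as it stands, the SK model.

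In Section~\ref{sharp} we check that no $C>1/2$ is possible in \eqref{goal}. We
also extend the bound to the free energy and, with the factor $2$ restored, to
independent centered subgaussian couplings.

\section{Concentration of the minimum energy per particle}
\label{conc}

Fix $N\ge1$, and let $E$ denote the expectation over the couplings. Put
$$
M=\min_{\eta\in\{0,1\}^N}H(\eta),\qquad \Delta=M-E(M).
$$
We call a function of $J$ \emph{increasing} if it is nondecreasing in each
$J_{ij}$, and we write $\chi_A$ for the indicator of a set $A$.

\begin{theorem}\label{main}
For independent standard Gaussian couplings, every $N\ge1$ and every $z>0$,
\begin{equation}\label{bound}
P(|\Delta|>Nz)\le e^{-Nz^2/2}.
\end{equation}
\end{theorem}

\emph{Proof.}
Let $S=\frac{1}{\sqrt N}\sum_{i,j}J_{ij}$ be the energy of the configuration
$(1,\dots,1)$. We have $S=\Delta+R$, where
$$
\Delta=\min_\eta\frac{1}{\sqrt N}\sum_{i,j}\eta_i\eta_jJ_{ij}-E(M),
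\qquad
R=\max_\eta\frac{1}{\sqrt N}\sum_{i,j}(1-\eta_i\eta_j)J_{ij}+E(M).
$$
The coefficients $\eta_i\eta_j$ and $1-\eta_i\eta_j$ are nonnegative, so
\emph{both $\Delta$ and $R$ are increasing}. Both have mean zero, since $E(S)=0$,
and both grow at most linearly. We exploit this through the following fact.

{\bf Lemma} (Harris inequality).
{\it If $f$ and $g$ are increasing functions of $J$ of at most exponential
growth, then $E(fg)\ge E(f)E(g)$.}

\emph{Proof.}
Let $f^*,g^*$ be the values of $f,g$ after one coupling $J_{ij}$ is replaced by
an independent copy. Then $(f-f^*)(g-g^*)\ge0$. Averaging over $J_{ij}$ and its
copy gives $E_{ij}(fg)\ge E_{ij}(f)E_{ij}(g)$, where $E_{ij}$ is the average over
$J_{ij}$ alone. The functions $E_{ij}(f)$ and $E_{ij}(g)$ again satisfy the
hypotheses, and repeating the step for each remaining coupling proves the lemma.

Now let $A=\{J:\Delta(J)>Nz\}$, and translate all the couplings by setting
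$J'_{ij}=J_{ij}+z/\sqrt N$. The translation raises $S$ by $Nz$ and does not lower
$R$, so it raises $\Delta$ by at most $Nz$. Hence $J'\in A$ implies
$\Delta(J)>0$. The ratio of the densities of $J'$ and $J$ at a point $x$ is
$$
\prod_{i,j}e^{\frac12x_{ij}^2-\frac12(x_{ij}-z/\sqrt N)^2}=e^{zS(x)-Nz^2/2}.
$$
Therefore
\begin{equation}\label{chain}
\begin{split}
P(\Delta>0)\ \ge\ P(J'\in A)
&=E\big(\chi_A\,e^{z\Delta+zR-Nz^2/2}\big)\\
&\ge e^{Nz^2/2}\,E\big(\chi_A(1+zR)\big)\ \ge\ e^{Nz^2/2}\,P(A).
\end{split}
\end{equation}
The second inequality holds because $\Delta>Nz$ on $A$ and $e^{zR}\ge1+zR$. The
third holds because $\chi_A$ and $R$ are increasing, so that
$E(\chi_AR)\ge P(A)E(R)=0$ by the lemma. This proves the first bound in
\eqref{tails}.

The functions $-\Delta(-J)$ and $-R(-J)$ are also increasing, have mean zero and
add up to $S(J)$, so the same argument applies to them. Since $-J$ has the law of
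$J$, this gives the second bound in \eqref{tails}. Adding the two bounds gives
\eqref{bound}. \qed

By the Borel--Cantelli lemma, \eqref{bound} implies that $\Delta/N\to0$ almost
surely as $N\to\infty$, whatever the joint law of the disorder at different
sizes.

\section{Sharpness of the bound and two extensions}
\label{sharp}

\subsection{The constants}

Fix $N$. Since $M\le S$ and $S$ is a centered Gaussian variable of variance $N$,
$$
P(|\Delta|>Nz)\ge P\big(S<E(M)-Nz\big)=e^{-(1+o(1))Nz^2/2}
\qquad\text{as }z\to\infty.
$$
Thus there is no $N$ for which \eqref{goal} holds for all $z>0$ with some
$C>1/2$.

Nor can the right side of \eqref{bound} be multiplied by a constant smaller than
one. Indeed $E(M)\le E(\min\{0,S\})<0$, and each $H(\eta)$ either vanishes
identically or has a density. Hence $P(\Delta=0)=0$, and the left side of
\eqref{bound} tends to $1$ as $z\to0$.

\subsection{Positive temperature and constraints}

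Keep the couplings Gaussian. For a fixed nonempty set $\Omega\subset\{0,1\}^N$
and $\beta>0$, define the free energy $F$ by the first of the formulas
$$
F=-\frac1\beta\log\sum_{\eta\in\Omega}e^{-\beta H(\eta)},
\qquad
S-F=\frac1\beta\log\sum_{\eta\in\Omega}e^{\beta(S-H(\eta))}.
$$
Both functions are increasing and grow at most linearly. Nothing else about $M$
was used in Section~\ref{conc}, so \eqref{bound} holds with $F-E(F)$ in place of
$\Delta$. For the same reason it holds for the centered minimum of $H$ over
$\Omega$, for instance when the number of particles is prescribed.

\subsection{Other distributions of the couplings}

Suppose only that the $J_{ij}$ are independent and centered, with all exponential
moments finite. The decomposition $S=\Delta+R$ and the lemma remain valid. For
real $t$ the functions $e^{t\Delta}$ and $e^{tR}$ are both increasing or both
decreasing, and $E(e^{tR})\ge E(1+tR)=1$. The lemma, applied to these functions
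or to their negatives, gives
\begin{equation}\label{mgf}
E(e^{t\Delta})\le E(e^{t\Delta})\,E(e^{tR})\le E(e^{tS}).
\end{equation}
This line replaces the exponential moment estimates recalled in the introduction.
If $E(e^{sJ_{ij}})\le e^{s^2/2}$ for all real $s$ and all $i,j$, its right side
is at most $e^{Nt^2/2}$, and Markov's inequality with $t=\pm z$ gives
$$
P(|\Delta|>Nz)\le 2e^{-Nz^2/2}.
$$
In this generality the factor $2$ cannot be replaced by $1$. For $N=1$ and
$J_{11}=\pm1$ with equal probabilities we have $|\Delta|=1/2$, so \eqref{goal}
fails for every $C>0$. This is why the proof of Theorem~\ref{main} uses the
Gaussian translation and not just \eqref{mgf}.

\end{document}
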